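# Below the Information Gain: Dynamic Regret of Gaussian-Process Cloud Configuration under Time-Varying Prices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accordia selects cloud configurations for a recurring job by maximizing completion rate per unit price under a Gaussian-process model. Its main theorem states regret $O(\sqrt{T(\log T)^{d+1}\log|\mathcal X|})$ over $T$ runs and a set $\mathcal X\subset\mathbb R^d$ of configurations. We improve this rate for the same squared exponential prior, assuming bounded prices and a known horizon.

For prices fixed in advance, accurate forecasts and no deadline, we obtain expected dynamic regret $O(\sqrt{T(\log T)^d/(\log\log T)^{d-1}})$ on every regular grid. We prove a matching lower bound for $d\ge2$ on grids of mesh at most $T^{-1/2}$. If prices can react to past observations, the optimal rate on such grids is larger by exactly a factor of order $\sqrt{\log T}$.

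Accordia's deadline guarantee cannot hold as stated. We restore it given such a fine grid, a known safe sub-cube and Lipschitz price forecasts fixed in advance. With high probability every run then meets the deadline, and the regret against the true feasible optimum is $O(\sqrt{T(\log T)^d\log\log T})$. In both upper bounds, forecast errors of order $T^{-1/4}$ in Lipschitz norm are harmless.

## CCS CONCEPTS

• **Theory of computation → Online learning theory**; • **Computer systems organization** → *Cloud computing*.

## KEYWORDS

Cloud configuration, Gaussian-process bandits, Dynamic regret, Safe exploration

## 1 INTRODUCTION

The cost of a recurring data-intensive job depends on its cloud configuration and on prices that change between runs. Accordia [1] treats the completion rate $f$ of the job as a Gaussian process (GP), and tries to maximize $f/p_t$ under a deadline, where $p_t$ is the current price. Its Theorems 4.1 and 4.2 state regret $O(\sqrt{T(\log T)^{d+1}\log|\mathcal X|})$ for fixed and for time-varying prices. The second requires price forecasts with error $o(T^{-1/2})$.

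Three difficulties stand in the way of a sharper result. Firstly, the usual analysis pays for the maximum information gain $\gamma_T$. The known way around this uses the concentration of runs near a single optimum, and moving prices move the optimum. Secondly, decisions are based on forecasts. Thirdly, the best feasible configuration may lie on the deadline boundary, or in a part of the feasible region that is not connected to any configuration known to be safe.

In this paper, we address these difficulties for the squared exponential prior and bounded prices. Let

$$\mathcal R_T=\sqrt{T(\log T)^d/(\log\log T)^{d-1}}.$$

- **Prices fixed in advance, no deadline.** On every regular grid, a variant of Thompson sampling has expected regret $O(\mathcal R_T)$ plus a forecast term (Theorem 4.1(a)). For $d\ge2$ and mesh at most $T^{-1/2}$, no algorithm does better (Theorem 5.1(a)).
- **Prices fixed in advance, hard deadline.** Given that mesh, a safe sub-cube and Lipschitz forecasts, the same algorithm meets all deadlines with high probability. Its regret against the true feasible optimum is $O(\sqrt{T(\log T)^d\log\log T})$ plus the forecast term (Theorem 4.1(b)).
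- **Forecasts.** The forecast term is quadratic in the Lipschitz norm of the error.
- **Reactive prices.** With that mesh, exact forecasts and no deadline, the optimal expected regret is $\Theta(\mathcal R_T\sqrt{\log T})$ for every $d$ (Theorems 4.6 and 5.1(c)).

Since $\gamma_T\asymp(\log T)^{d+1}/(\log\log T)^d$ on the cube [6, 7], the first two rates are $o(\sqrt{T\gamma_T})$.

Section 2 reviews related work and Section 3 sets up the model. Section 4 gives the algorithms and upper bounds, Section 5 gives the lower bounds, and Section 6 concludes. Four lemmas are proved in the Appendix.

## 2 RELATED WORK

CherryPick [2] applies Bayesian optimization to cloud configuration. Accordia adds prices and a regret analysis based on GP-UCB [3, 4]. That analysis, and its counterpart for Thompson sampling [5], allow the objective to change between rounds. Zheng [8] recently showed that the standardized posterior error has supremum of order $\sqrt{\log\log T}$. Inserting this and the sharp value of $\gamma_T$ into [5] gives $O(\sqrt{T\gamma_T\log\log T})=O(\mathcal R_T\sqrt{\log T})$. This is the best bound, uniform in $\mathcal X$, that we know how to obtain from earlier work for changing prices. Theorem 4.1(a) improves it by $\sqrt{\log T}$.

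For one fixed GP objective, localization gives regret close to $\sqrt T$ [8–11], the best of these bounds being $O(\sqrt T\log\log T)$ [8]. We do not improve that special case, and Theorem 5.1 shows that its rate cannot extend to changing prices. Ma and Scarlett [12] obtain bounds between $\sqrt{T\gamma_T/\log T}$ and $\sqrt{T\gamma_T}$ for a fixed objective in an RKHS ball, which is a different model.

SafeOpt [14] competes with the optimum reachable from a seed. Cumulative regret bounds for safe GP bandits use an initial exploration phase [15] or monotonicity [16]. We borrow the initial phase from [15]. Pulling an ambitious action back into the certified set is an idea from safe linear bandits [17].

Our key lemma is an isolation lemma in the spirit of smoothed analysis [18] and perturbed-leader stability [19]. Zheng [8] proves a related occupancy bound without constraints. A local quadratic law for forecast errors in linear programs appears in [20]. Our lower bounds use the van Trees inequality [21], as in dynamic pricing [22], a variant of Scarlett's shift perturbation [9], and the geometric stages of Li, Wang and Zhou [13].

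## 3 ANALYTICAL MODEL

### 3.1 Online Selection Problem

Let $\mathcal X$ be a finite subset of $\mathcal Q=[0,1]^d$. The completion rate $f$ is a centered GP with kernel $\exp(-|x-x'|^2/2\ell^2)$. In round $t\le T$, the learner sees a forecast $\bar p_t$ of the price $p_t$, both functions from $\mathcal X$ to $[1,P]$. It runs $x_t$ and observes $y_t=f(x_t)+\epsilon_t$, with independent $N(0,\sigma^2)$ noise.

A configuration meets the deadline if $f(x)\ge\tau$, where $\tau=1/T_{\max}>0$. The learner is given a nonempty seed set $\mathcal X_0\subseteq\mathcal X$ that it may always run. Define

$$\mathcal A_f=\mathcal X_0\cup\{x\in\mathcal X:f(x)\ge\tau\},\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Big[\max_{x\in\mathcal A_f}\frac{f(x)}{p_t(x)}-\frac{f(x_t)}{p_t(x_t)}\Big].$$

When the seed meets the deadline, this is the dynamic regret of [1]. Constant prices give the static regret. Taking $\mathcal X_0=\mathcal X$ removes the deadline.

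A *grid* is a product of $d$ sets of the form $\{0,1/j,\dots,1\}$, where the mesh $1/j$ may differ between coordinates. It is *fine* if every mesh is at most $T^{-1/2}$.

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$, $|\cdot|$ for the Euclidean norm, and $\|v\|_V^2=v^\top Vv$. Positive constants $c,C$ may depend on $d,\ell,\sigma,P$, but never on $T$, $\mathcal X$ or the prices. The symbol $\Lambda$ denotes any quantity bounded by $C(\log T)^C$. Throughout, $T$ is sufficiently large.

### 3.2 Time-varying Prices

Prices are *exogenous* if the sequence $(p_t,\bar p_t)$ is fixed in advance. They are *reactive* if $(p_t,\bar p_t)$ may depend on the runs and observations before round $t$. Put

$$\lambda_t=\log(\bar p_t/p_t),\qquad \mathrm{Err}_T=\sum_t\min\{\|\lambda_t\|_\infty,\ \mathrm{Lip}(\lambda_t)^2\}.$$

**Remark 1.** The forecast condition of [1] gives $\mathrm{Err}_T=o(\sqrt T)$. If prices are linear in a fixed number of Lipschitz resource usages, unit-price errors of order $T^{-1/4}$ already give $\mathrm{Err}_T=O(\sqrt T)$.

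### 3.3 The Deadline Needs an Assumption

Equation (14) of [1] checks feasibility of the optimum using its upper confidence bound, whereas the algorithm tests the lower one. The gap cannot be closed without a further hypothesis.

**Proposition 3.1.** *Let $\mathcal X=\{x,z\}$ and $\mathcal X_0=\{x\}$, with constant prices $p(x)=2$ and $p(z)=1$. There is $c>0$, depending on the instance but not on $T$, such that every algorithm, with probability at least $c$, misses the deadline or has regret at least $\tau T/4$.*

*Proof.* Whether $z$ is ever run is decided by observations at $x$. Given $f(x)$, it is therefore independent of $f(z)$. On the event $\tau\le f(x)\le3\tau/2$, both $f(z)<\tau$ and $f(z)\ge\tau$ have conditional probability bounded below. Running $z$ in the first case misses the deadline. Never running it in the second loses at least $\tau/4$ per round. □

## 4 DESIGN DETAILS

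### 4.1 Insights of the Approach

The information gain is a dimension $D\asymp(\log T/\log\log T)^d$ multiplied by $\log T$. The second factor counts how often uncertainty halves in each direction. To choose between two configurations, however, we only need the difference of their rewards. For exogenous prices, the randomness of $f$ keeps competing configurations within about $T^{-1/4}$ of each other. After a short warm-up, their difference is already known to within polylogarithmic factors of the final accuracy $T^{-1/2}$. Only $O(\log\log T)$ halvings remain.

### 4.2 Posterior and Confidence Sets

Write $f=\sum_{\alpha\in\mathbb N^d}\theta_\alpha\Phi_\alpha$ with independent standard normal coefficients, where

$$\Phi_\alpha(x)=e^{-|x|^2/2\ell^2}\,x^\alpha/(\ell^{|\alpha|}\sqrt{\alpha!}).$$

We have $\|\Phi_\alpha\|_{C^2(\mathcal Q)}\le C^{|\alpha|+1}/\sqrt{|\alpha|!}$. Hence we can choose $N\asymp\log T/\log\log T$ so that the truncation $g$ of $f$ to degree $N$ satisfies

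$$\mathbb E\|f-g\|_{C^2}^2\le T^{-10}. \tag{1}$$

All moments of $\|g\|_{C^2}$ are bounded uniformly in $T$. Let $\Phi(x),\theta\in\mathbb R^D$ collect the $D\asymp N^d$ retained features and coefficients. Write $g_u=\langle u,\Phi\rangle$, so that $g=g_\theta$.

By (1) and Pinsker's inequality, given $f$, the interaction can be coupled with one whose observations come from $g$, with overall failure probability at most $T^{-4}$. This changes expected regret by $O(1)$. In the upper-bound proofs we therefore take the observations from $g$.

Let $\mathbb E_t$ denote expectation given the history before round $t$, including past random choices. The posterior of $\theta$ is $N(\hat\theta_t,V_t^{-1})$, where

$$V_t=I+\sigma^{-2}\sum_{i<t}\Phi(x_i)\Phi(x_i)^\top,\qquad \hat\theta_t=\sigma^{-2}V_t^{-1}\sum_{i<t}y_i\Phi(x_i).$$

Put $\mu_t=g_{\hat\theta_t}$ and $\sigma_t(x)=\|\Phi(x)\|_{V_t^{-1}}$. The standard determinant argument [3] gives

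$$\sum_t\sigma_t^2(x_t)\le C\log\det V_{T+1}\le CD\log T. \tag{2}$$

Set $B^2=2D+9\log T$ and $\beta=C\log\log T$, with the constant from Lemma 4.2 below. Define the admissible, certified and confidence sets:

$$\begin{aligned}
\mathcal A(u)&=\mathcal X_0\cup\{x\in\mathcal X:g_u(x)\ge\tau-T^{-2}\},\\
\mathcal C_t&=\mathcal X_0\cup\{x\in\mathcal X:\mu_t(x)-\sqrt\beta\,\sigma_t(x)\ge\tau+T^{-2}\},\\
\mathcal B_t&=\{u:\|u-\hat\theta_t\|_{V_t}\le B,\ \ |g_u-\mu_t|\le\sqrt\beta\,\sigma_t\text{ on }\mathcal X\setminus\mathcal X_0\}.
\end{aligned}$$

If $u\in\mathcal B_t$, then $\mathcal C_t\subseteq\mathcal A(u)$. If $\theta\in\mathcal B_t$ and $\|f-g\|_\infty\le T^{-2}$, then $\mathcal C_t\subseteq\mathcal A_f\subseteq\mathcal A(\theta)$. Let $\pi_t(x)$ be the point of $\mathcal C_t$ nearest to $x$. All ties are broken by a fixed order.

### 4.3 Algorithm for Exogenous Prices

**Algorithm 1: Projected Thompson Sampling.** Let $m=\lceil\sqrt T\rceil$ and $t_0=2m+1$.

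1. For $t\le m$, run a maximizer of $\sigma_t$ over $\mathcal X_0$.
2. For $m<t<t_0$, run a maximizer of $\sigma_t$ over $\mathcal C_{m+1}$.
3. For $t\ge t_0$, draw $\tilde\theta_t$ from $N(\hat\theta_t,V_t^{-1})$ conditioned on $\mathcal B_t$. Let $\tilde x_t$ maximize $g_{\tilde\theta_t}/\bar p_t$ over $\mathcal A(\tilde\theta_t)$, and run $x_t=\pi_t(\tilde x_t)$.

**Theorem 4.1.** *Let prices be exogenous, and run Algorithm 1.*

*(a) If $\mathcal X$ is any grid and $\mathcal X_0=\mathcal X$, then*

$$\mathbb E\,\mathrm{Reg}_T\le C(\mathcal R_T+\mathrm{Err}_T).$$

*(b) Let $\mathcal X$ be a fine grid, let $\mathcal X_0=\mathcal X\cap\mathcal Q_0$ for a fixed nondegenerate cube $\mathcal Q_0\subseteq\mathcal Q$, and let every $\bar p_t$ be $L$-Lipschitz. Fix $\delta\in(0,1)$. With probability at least $1-\delta$, every $x_t$ belongs to $\mathcal A_f$ and*

$$\mathrm{Reg}_T\le C\Big(\sqrt{T(\log T)^d\log\log T}+\mathrm{Err}_T\Big).$$

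*In (b), $C$ and the required size of $T$ also depend on $\delta,\tau,L,\mathcal Q_0$.*

Thus in (b), if the seed is safe, no run misses the deadline. The feasible region need not be connected.

The proof uses four lemmas. The moment bound in the first is Zheng's [8], adapted to the truncated model. We add uniformity in time.

**Lemma 4.2.** *Let $\Gamma_t=\sup_{\mathcal Q}|g-\mu_t|/\sigma_t$. For any algorithm, $\mathbb E_t\Gamma_t^2\le C\log\log T$. For a suitable $\beta=C\log\log T$, the set $\mathcal B_t$ always has posterior probability at least $1/2$, and $\Pr\{\Gamma_t\le\sqrt\beta\ \forall t\le T\}\ge1-1/\log T$. Also, $\Pr\{\|\theta-\hat\theta_t\|_{V_t}\le B\ \forall t\le T\}\ge1-T^{-2}$.*

Put $w_t=1/\bar p_t$, $F_t=w_tg$ and $H=1+\|g\|_{C^1}$. Let $x_t^*$ maximize $F_t$ over $\mathcal A(\theta)$, and let $\Delta_t=F_t(x_t^*)-F_t$. Define

$$\begin{aligned}
\varrho_t(h)&=\max\{\|x-x_t^*\|:x\in\mathcal A(\theta),\ \Delta_t(x)\le h\|x-x_t^*\|\},\\
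r_t(s)&=\max\{\|x-x_t^*\|:x\in\mathcal A(\theta),\ \Delta_t(x)\le s\}.
\end{aligned}$$

**Lemma 4.3 (Isolation).** *For exogenous prices and all $h,s,u>0$,*

$$\mathbb E[H^4\varrho_t(h)]\le Ch,\qquad \Pr\{r_t(s)\ge u\}\le Cs/u^2,\qquad \Pr\{|F_t(x_t^*)|\le s\}\le Cs.$$

Let $\mathcal E$ be the event that $\|f-g\|_{C^2}\le T^{-2}$ and $\theta\in\mathcal B_t$ for all $t\le T$. In case (b), we intersect it with a regularity event for $f$, defined in Appendix C, which has probability at least $1-\delta/4$ and implies $\|f\|_{C^2}\le C$.

Call a coordinate *dense* if its mesh is at most $T^{-1/8}$. Let $\mathcal X^+$ be obtained from $\mathcal X$ by letting the dense coordinates range over $[0,1]$. In this section, derivatives of $\Phi$ are taken in dense coordinates only.

**Lemma 4.4 (Warm-up).** *(i) For $t>m$, $x\in\mathcal X^+$ and $|\alpha|\le2$, we have $\|\partial^\alpha\Phi(x)\|_{V_t^{-1}}\le T^{-1/5}$.*

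*(ii) On $\mathcal E$, for $x\in\mathcal A(\theta)$ and $|\alpha|\le1$, we have $\|\partial^\alpha\Phi(x)\|_{V_{t_0}^{-1}}\le\Lambda T^{-1/4}$.*

Let $x_t'=\pi_t(x_t^*)$, $a_t=\|x_t-\tilde x_t\|$ and $a_t'=\|x_t'-x_t^*\|$. In case (a), $a_t=a_t'=0$.

**Lemma 4.5 (Projection).** *In case (b), $\mathbb E[1_{\mathcal E}\sum_{t\ge t_0}(a_t+a_t')]\le C\sqrt{T(\log T)^d\log\log T}$.*

*Proof of Theorem 4.1.* On $\mathcal E$, every run lies in $\mathcal A_f$. The warm-up costs $O(H\sqrt T)$, so all sums below are over $t\ge t_0$.

Given the history, $\theta$ and $\tilde\theta_t$ are independent. For every $\psi\ge0$,

$$\mathbb E_t[\psi(\theta)1\{\theta\in\mathcal B_t\}]\le\mathbb E_t\psi(\tilde\theta_t)\le2\mathbb E_t\psi(\theta). \tag{3}$$

Moreover, $x_t'$ is the same function of $\theta$ as $x_t$ is of $\tilde\theta_t$.

**Firstly, we reduce to rounds with two close competitors.** Define

$$v_t=w_t(x_t')\Phi(x_t')-w_t(x_t)\Phi(x_t),\qquad b_t=\langle\theta-\tilde\theta_t,v_t\rangle.$$

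On $\mathcal E$, both $x_t$ and $x_t'$ lie in $\mathcal A(\theta)\cap\mathcal A(\tilde\theta_t)$. In case (b), $F_t$ and $\tilde F_t=w_tg_{\tilde\theta_t}$ are $C$-Lipschitz, by Lemma 4.4(i) and $\|\theta-\tilde\theta_t\|_{V_t}\le2B$. So in both cases $\Delta_t(x_t')\le Ca_t'$ and $\tilde F_t(x_t')\le\tilde F_t(\tilde x_t)\le\tilde F_t(x_t)+Ca_t$. With $\eta_t=C(a_t+a_t')$, this gives

$$\max\{\Delta_t(x_t),\Delta_t(x_t')\}\le|b_t|+\eta_t. \tag{4}$$

Also $|b_t|\le2B(\sigma_t(x_t)+\sigma_t(x_t'))$ on $\mathcal E$. By (2) and (3), $\mathbb E[1_{\mathcal E}\sum_tb_t^2]\le K$, where $K=CB^2D\log T$.

Set $s=K/\sqrt T$ and

$$\begin{aligned}
\mathcal T_t&=\{H\le K,\ \ |F_t(x_t^*)|\ge1/K,\ \ 2r_t(2s)\le T^{-1/8}\},\\
G_t&=\mathcal E\cap\mathcal T_t\cap\{\Delta_t(x_t)\le2s,\ \Delta_t(x_t')\le2s\}.
\end{aligned}$$

Lemma 4.3 gives $\Pr(\mathcal T_t^c)\le C/K$. Integrating its second bound gives $\mathbb E\,r_t(2s)^2\le\Lambda T^{-1/2}$.

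Distinguish the cases $|b_t|\le\eta_t$, $|b_t|>\max(\eta_t,s)$ and $\eta_t<|b_t|\le s$ in (4). On $\mathcal E$ we obtain

$$\Delta_t(x_t)\le2\eta_t+2b_t^2/s+2|b_t|1_{\mathcal T_t^c}+2|b_t|1_{G_t}. \tag{5}$$

The second and third terms have expected sum $O(\sqrt T)$ on $\mathcal E$, the third by Cauchy–Schwarz. The first is covered by Lemma 4.5. It remains to bound the fourth.

**Secondly, we show that the warm-up almost determines these comparisons.** On $G_t$, we have $\|x_t-x_t'\|\le2r_t(2s)\le T^{-1/8}$, so the two points differ only in dense coordinates. Also $|g(x_t)|\ge|F_t(x_t)|\ge1/(2K)$, and

$$|w_t(x_t)-w_t(x_t')|\,|g(x_t)|\le|F_t(x_t)-F_t(x_t')|+|g(x_t)-g(x_t')|\le2s+CKr_t(2s).$$

Taylor's formula and Lemma 4.4(i) give

$$v_t=(w_t(x_t')-w_t(x_t))\Phi(x_t)+w_t(x_t')\nabla\Phi(x_t)(x_t'-x_t)+z_t,\qquad \|z_t\|_{V_{t_0}^{-1}}\le CT^{-1/5}r_t(2s)^2. \tag{6}$$

Since $r_t(2s)\le T^{-1/8}$, Lemma 4.4(ii) yields $\|v_t\|_{V_{t_0}^{-1}}\le\Lambda T^{-1/4}(s+r_t(2s))$. Consequently,

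$$\mathbb E\sum_t\|v_t\|_{V_{t_0}^{-1}}^21_{G_t}\le\Lambda. \tag{7}$$

**Thirdly, we bound the remaining uncertainty.** Let $M_t=\mathbb E_t[v_tv_t^\top1_{G_t}]$. By (3), $M_t\preceq4\mathbb E_t[\Phi(x_t)\Phi(x_t)^\top]$. Put

$$Y_t=\sigma^{-2}V_{t_0}^{-1/2}\Phi(x_t)\Phi(x_t)^\top V_{t_0}^{-1/2}.$$

By Lemma 4.4(i), $0\preceq Y_t\preceq\omega I$ with $\omega=\sigma^{-2}T^{-2/5}$. Hence $\log\mathbb E_te^{-Y_t/\omega}\preceq-(1-1/e)\mathbb E_tY_t/\omega$.

We use the inequality $\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}e^{A+\log\mathbb Ee^Y}$, valid for fixed symmetric $A$ and random symmetric $Y$ [24]. It shows that

$$\operatorname{tr}\exp\Big(\omega^{-1}\sum_{t_0\le i<t}\big[(1-1/e)\mathbb E_iY_i-Y_i\big]\Big)$$

is a supermartingale starting at $D$. By the maximal inequality, outside an event of probability $De^{-1/(2\omega)}$ we have $\sum_{i<t}Y_i\succeq\frac12\sum_{i<t}\mathbb E_iY_i-\frac12I$ for all $t$. Then

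$$V_t\succeq\tfrac12U_t,\qquad\text{where } U_t=V_{t_0}+(4\sigma^2)^{-1}\sum_{t_0\le i<t}M_i.$$

Since $\operatorname{tr}(U_t^{-1}M_t)/(4\sigma^2)\le\omega\le1$, this quantity is at most $2\log(\det U_{t+1}/\det U_t)$. Summing, and applying the AM–GM inequality to the eigenvalues, gives

$$\sum_t\operatorname{tr}(U_t^{-1}M_t)\le CD\log\Big(1+C\sum_t\operatorname{tr}(V_{t_0}^{-1}M_t)\Big).$$

The exceptional event contributes $o(1)$ below, because $\operatorname{tr}(V_t^{-1}M_t)\le4$. By Jensen's inequality and (7),

$$\mathbb E\sum_t\|v_t\|_{V_t^{-1}}^21_{G_t}\le CD\log(1+\Lambda)+o(1)\le CD\log\log T. \tag{8}$$

**Fourthly, we pass from uncertainty to regret without a union bound.** Let $Z=V_t^{1/2}(\theta-\hat\theta_t)$. Let $\Pi$ be the orthogonal projection onto the span of $V_t^{-1/2}\partial^\alpha\Phi(x_t)$, $|\alpha|\le1$. Given the history and $x_t$, the vector $Z$ is standard normal, so $\mathbb E|\Pi Z|^2\le d+1$. On $G_t$, (6) gives

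$$|\langle\theta-\hat\theta_t,v_t\rangle|\le|\Pi Z|\,\|v_t\|_{V_t^{-1}}+CBT^{-1/5}r_t(2s)^2.$$

The same argument applies to $\tilde\theta_t-\hat\theta_t$, expanding at $x_t'$ and conditioning on $\theta$. By (3), the second moment is then at most $2(d+1)$. Cauchy–Schwarz and (8) give

$$\mathbb E\sum_t|b_t|1_{G_t}\le C\sqrt{TD\log\log T}+\Lambda T^{3/10}\le C\mathcal R_T. \tag{9}$$

**Finally, we return to the true prices.** Work on $\mathcal E$, and let $x^\circ$ maximize $g/p_t=e^{\lambda_t}F_t$ over $\mathcal A(\theta)$. Up to $2T^{-2}$, the regret of round $t$ is at most

$$e^{\lambda_t(x^\circ)}F_t(x^\circ)-e^{\lambda_t(x_t)}F_t(x_t).$$

This is at most $\Delta_t(x_t)+2H\|\lambda_t\|_\infty$. With $h=P^2H\,\mathrm{Lip}(\lambda_t)$, it is also at most

$$e^{\lambda_t(x_t)}\big[\Delta_t(x_t)-\Delta_t(x^\circ)+h\|x^\circ-x_t^*\|+h\|x_t-x_t^*\|\big]\le2P\big[\Delta_t(x_t)+h\varrho_t(h)\big].$$

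Here we used that $h\|x-x_t^*\|\le\Delta_t(x)+h\varrho_t(h)$ for every $x\in\mathcal A(\theta)$. Splitting over the events $j\le H<j+1$, Lemma 4.3 gives

$$\mathbb E[h\varrho_t(h)]\le C\,\mathrm{Lip}(\lambda_t)^2\sum_{j\ge1}(j+1)^2j^{-4}.$$

Taking the better bound in each round, forecasts add at most $C\,\mathrm{Err}_T$.

In case (a), $\Pr(\mathcal E^c)\le2T^{-2}$, so $\mathcal E^c$ contributes $O(1)$ by Cauchy–Schwarz. Now (5) and (9) prove (a). In case (b), $\mathcal E$ and the coupling hold together with probability at least $1-\delta/2$. On that event we have bounded the regret by a nonnegative variable with the required expectation, and Markov's inequality proves (b). □

**Remark 2.** The square in $\mathrm{Err}_T$ is needed. Take $\mathcal X=\mathcal X_0=\{0,1\}$, $\bar p_t\equiv2$ and $p_t(x)=2e^{\pm\xi x}$, with independent random signs and small $\xi$. With probability at least $c\xi$, we have $f(0)\in[1,2]$ and $|f(1)-f(0)|\le\xi/4$. The unseen sign then decides which configuration is better, by a margin $c\xi$. The expected regret is therefore at least $cT\xi^2$.

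### 4.4 Extension to Reactive Prices

Isolation fails for reactive prices, which can manufacture near-ties. The classical arguments, combined with Lemma 4.2, give the following. We record it because Section 5 shows that its rate is optimal.

**Theorem 4.6.** *Let $\mathcal X\subset\mathcal Q$ be any finite set, and let prices be reactive.*

*(a) Let $x_t$ maximize $(\mu_t+\sqrt\beta\sigma_t)/\bar p_t$ over $\mathcal C_t$. With probability at least $1-2/\log T$, every run lies in $\mathcal A_f$, and the regret against the best point of $\mathcal C_t$ in each round is at most $C\mathcal R_T\sqrt{\log T}+2\|f\|_\infty\sum_t\|\lambda_t\|_\infty$.*

*(b) If $\mathcal X_0=\mathcal X$ and $\bar p_t=p_t$, ordinary Thompson sampling from $N(\hat\theta_t,V_t^{-1})$ has $\mathbb E\,\mathrm{Reg}_T\le C\mathcal R_T\sqrt{\log T}$.*

*Proof.* For (a), suppose $\Gamma_t\le\sqrt\beta$ for all $t$ and $\|f-g\|_\infty\le T^{-2}$. Then $\mathcal C_t\subseteq\mathcal A_f$, and round $t$ loses at most $2\sqrt\beta\sigma_t(x_t)+2\|f\|_\infty\|\lambda_t\|_\infty+2T^{-2}$.

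For (b), the sample has the conditional law of $\theta$ and is conditionally independent of it. So, as in [5], the conditional regret for $g$ equals

$$\mathbb E_t[w_t(x_t)(g_{\tilde\theta_t}-\mu_t)(x_t)]\le(\mathbb E_t\Gamma_t^2)^{1/2}(\mathbb E_t\sigma_t^2(x_t))^{1/2}.$$

In both cases, sum using (2) and Cauchy–Schwarz. □

## 5 LOWER BOUNDS

**Theorem 5.1.** *There are constants $P,L,c>0$, depending only on $d,\ell,\sigma$, with the following property. Let $\mathcal X$ be a fine grid, $\mathcal X_0=\mathcal X$ and $\bar p_t=p_t$.*

*(a) If $d\ge2$, some exogenous prices force $\mathbb E\,\mathrm{Reg}_T\ge c\mathcal R_T$ for every algorithm.*

*(b) For every $d$, some exogenous $L$-Lipschitz prices force $\mathbb E\,\mathrm{Reg}_T\ge c\sqrt{T(\log T/\log\log T)^d}$ for every algorithm.*

*(c) For every $d$, some reactive prices force $\mathbb E\,\mathrm{Reg}_T\ge c\mathcal R_T\sqrt{\log T}$ for every algorithm.*

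*Parts (a) and (b) hold even if the learner knows the whole price sequence.*

Here observations come from $f$, and $\theta$ denotes the full coefficient sequence. The regret of each round is nonnegative. Put $\phi=\min_{\mathcal Q}\Phi_0>0$.

### 5.1 Localized Polynomials

Let $n=\lfloor c_1N\rfloor$ for a small constant $c_1$. Let $S(u)=\mathsf T_n(2u-1)$ be the shifted Chebyshev polynomial, with zeros $z_j$ and Lagrange polynomials $l_j$. Discrete orthogonality gives Fejér's inequality on $[0,1]$:

$$\sum_jl_j(u)^2=n^{-1}\Big(1+2\sum_{k=1}^{n-1}\mathsf T_k(2u-1)^2\Big)\le2.$$

Keep the zeros in $[1/4,3/4]$ with $S'(z_j)>0$. There are $\Theta(n)$ of them, and $2n\le S'(z_j)\le3n$. On $[1/8,7/8]$, Bernstein's inequality gives $|S'|,|l_j'|\le Cn$ and $|S''|\le Cn^2$. So for a small constant $c_0$, on $I_j=[z_j-c_0/n,z_j+c_0/n]$ we have $n\le S'\le4n$ and $l_j\ge1/2$.

Let $i=(i_1,\dots,i_d)$ range over the $M\asymp N^d$ tuples of kept indices. Put $z_i=(z_{i_1},\dots,z_{i_d})$ and $Q_i(x)=\prod_kl_{i_k}(x_k)$. Then $\sum_iQ_i^2\le2^d$, and $Q_i\ge2^{-d}$ on $\prod_kI_{i_k}$.

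On expansions in $(\Phi_\alpha)$ of degree $O(N)$, both multiplication by $x_k$ and $\partial_k$ act on coefficient vectors with norm at most $C\sqrt N$. The monomial coefficients of $S$ and $l_j$ are at most $C^n$. Therefore any product of at most $d+3$ operators, each being multiplication by $S(x_k)$, multiplication by $l_j(x_k)$, or $\partial_1$, has norm at most

$$(CN)^{Cn}\le T^{1/50}, \tag{10}$$

provided $c_1$ is small enough.

### 5.2 Exogenous Prices

*Proof of Theorem 5.1(a) and (b).* We use $J$ stages, with the following parameters.

- For (a): $J=\lfloor\frac14\log_2n\rfloor$, $b_j=2^j/\sqrt n$, $A(x)=S(x_2)$ and $\iota=1$.
- For (b): $J=1$, $A\equiv b_1$ a small constant, and $\iota=0$.

For each stage $j$ and tuple $i$, choose grid coordinates $y_k\in I_{i_k}$, $k\ge2$, such that on the segment $\Sigma=I_{i_1}\times\{(y_2,\dots,y_d)\}$ the function $A$ has a constant value $b\in[b_j,2b_j]$. This is possible because the grid is fine. Let $\hat x$ be the Euclidean projection of $x$ onto $\Sigma$. For $\lfloor T/(JM)\rfloor$ rounds of stage $j$, use the price

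$$\log p(x)=\frac1b\int_{z_{i_1}}^{\hat x_1}S(u)\,du+L_0\|x-\hat x\|+\iota1\{x\notin\Sigma\},$$

where $L_0$ is a large constant. Leftover rounds come last and have price 1. Since $nb\ge1$, prices lie in a fixed interval $[1,P]$. In (b) they are uniformly Lipschitz.

**Firstly, we describe the optimum.** Define

$$\chi=\big(1-2\|f-\Phi_0\|_{C^2}/\phi\big)_+,\qquad \Psi_f=S(x_1)f-A\,\partial_1f.$$

The cutoff $\chi$ is Lipschitz in $\theta$. Also $\mathbb E\chi^2>0$, since a Gaussian measure charges every ball centered in its RKHS.

Suppose $\chi>0$, so that $f\ge\phi/2$ and $\|f\|_{C^2}\le C$. Along $\Sigma$ we have $\partial_1\log(f/p)=-\Psi_f/(bf)$ and $\partial_1\Psi_f\asymp n$. At the endpoints of $\Sigma$, $|S|\ge c_0$ and $b$ is small, so $\Psi_f$ has opposite signs there. It thus has a unique zero $x^*\in\Sigma$.

Take $L_0$ larger than one plus the Lipschitz constant of $\log f$. Then $x^*$ maximizes $f/p$ on $\mathcal Q$, and the gap $\Delta(x)=(f/p)(x^*)-(f/p)(x)$ satisfies

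$$\Delta(x)\ge c\big[(n/b)(\hat x_1-x_1^*)^2+\|x-\hat x\|+\iota1\{x\notin\Sigma\}\big]. \tag{11}$$

Restricting the benchmark to the grid lowers it by at most $Cn/(bT)$ per round. We also have

$$\Psi_f(x)^2\le Cnb\,\Delta(x)\qquad\text{for all }x\in\mathcal Q. \tag{12}$$

On $\Sigma$, this follows from $|\Psi_f(x)|\le Cn|x_1-x_1^*|$. Off $\Sigma$, in (a) use $|\Psi_f|\le C$ and $\Delta\ge c$. In (b) use $|\Psi_f(x)-\Psi_f(\hat x)|^2\le C\min(1,n^2\|x-\hat x\|^2)\le Cn\|x-\hat x\|$.

**Secondly, we perturb $f$ in a direction that almost vanishes at every optimum.** Let $h_i=Q_i\Psi_g$, where $g$ is the truncation in (1). Its coefficient vector is $\mathbf B_i\theta$, where $\mathbf B_i$ is a square matrix on the coordinates of degree $O(N)$. By (10), $\|\mathbf B_i\|\le2T^{1/50}$. Let $\mathsf D_i$ denote differentiation with respect to $\theta$ along $\mathbf B_i\theta$.

Consider a round $t$ with indices $(i,j)$. Implicit differentiation of $\Psi_f(x^*)=0$ gives

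$$\mathsf D_ix_1^*=-\frac{\Psi_{h_i}(x^*)}{\partial_1\Psi_f(x^*)}=bQ_i(x^*)+O(\|f-g\|_{C^2}).$$

Indeed, replacing $h_i$ by $Q_i\Psi_f$ gives exactly $bQ_i(x^*)$, because $\Psi_f(x^*)=0$. Hence $\mathbb E[\chi^2\mathsf D_ix_1^*]\ge cb_j$.

The value $\hat x_{t,1}$ is a function of the learner's history and randomness. Integrate by parts in the finitely many coordinates involved, in which $\chi$ is Lipschitz and compactly supported:

$$\mathbb E[\chi^2\mathsf D_ix_1^*]=\mathbb E\Big[\chi(\hat x_{t,1}-x_1^*)\Big(2\mathsf D_i\chi+\chi(\operatorname{tr}\mathbf B_i-\theta^\top\mathbf B_i\theta)+\frac{\chi}{\sigma^2}\sum_{s<t}h_i(x_s)\epsilon_s\Big)\Big].$$

The first two terms in the last factor have second moment at most $\Lambda T^{1/25}$. Given $f$, the last sum is a martingale. Cauchy–Schwarz therefore gives

$$\mathbb E[\chi^2(\hat x_{t,1}-x_1^*)^2]\ge\frac{cb_j^2}{\mathcal I_{ij}},\qquad \mathcal I_{ij}=T^{1/10}+\mathbb E\Big[\chi^2\sum_{s\text{ in stages}\le j}h_i(x_s)^2\Big]. \tag{13}$$

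**Finally, we show that information must be paid for by regret.** Let $R_j$ be the expectation of $\chi^2$ times the sum of the gaps in stage $j$. By (1), (12) and $\sum_iQ_i^2\le2^d$,

$$\sum_i\mathcal I_{ij}\le2MT^{1/10}+Cn\sum_{k\le j}b_kR_k.$$

By (11), (13) and convexity,

$$R_j\ge cnb_j\frac{T}{JM}\sum_i\frac1{\mathcal I_{ij}}\ge\frac{cnb_jTM}{J\sum_i\mathcal I_{ij}}.$$

Since $nb_j\ge1$, these combine to give

$$R_j\Big(MT^{1/10}+\sum_{k\le j}2^{k-j}R_k\Big)\ge cTM/J.$$

Apply the AM–GM inequality and sum over $j$. We obtain $3\sum_jR_j+JMT^{1/10}\ge c\sqrt{TMJ}$. Now $\mathbb E\,\mathrm{Reg}_T\ge\sum_jR_j-Cn^2$ and $M\asymp N^d$. Taking $J\asymp\log\log T$ gives (a), and $J=1$ gives (b). □

### 5.3 Reactive Prices

*Proof of Theorem 5.1(c).* For a constant $A_0$, the $N(0,1)$ density dominates a constant multiple of the $N(A_0,1/2)$ density. Since regret is nonnegative, we may give the coefficient $\theta_0$ the latter law. Let $\mu_t'$ be the resulting exact posterior mean of $f$, and put $\nu=A_0\phi/2$.

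Call round $t$ *calm* if $\|\mu_t'-A_0\Phi_0\|_\infty\le\nu$. This norm is at most the martingale $\mathbb E_t\|f-A_0\Phi_0\|_\infty$, whose mean is bounded independently of $A_0$. For large $A_0$, all rounds are therefore calm with probability at least $1/2$.

Use $J=\lfloor\frac1{16}\log_2T\rfloor$ stages of length $\lfloor T/J\rfloor$. Put $d_j=2^jT^{-1/8}$, and let $x^{ij}$ be the grid point nearest to $z_i+d_je_1$. In stage $j$, the *menu* consists of those $x^{ij}$ that have been run fewer than $q=\lceil2T/(JM)\rceil$ times in this stage. It always has at least $M/2$ elements.

In a calm round, set $p_t=\mu_t'/\nu$ on the menu and $p_t=2\mu_t'/\nu$ elsewhere. In other rounds, set $p_t\equiv1$. All prices lie in $[1,8/\phi]$. In a calm round, the posterior mean reward is $\nu$ on the menu and $\nu/2$ off it, so an off-menu run has conditional regret at least $\nu/2$.

Consider a calm round of stage $j$ preceded by at most $T^{2/3}$ off-menu runs. Define

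$$h_i=\frac{\Phi_0\,Q_i\,S(x_1)}{\Phi_0(z_i)S'(z_{i_1})}.$$

Then $h_i(z_k)=0$, $\partial_1h_i(z_k)=1\{i=k\}$, and $\|h_i\|_{C^2}\le\Lambda$ by Markov's polynomial inequality. Hence

$$h_i(x^{kj})=d_j\big(1\{i=k\}+O(\Lambda T^{-1/16})\big).$$

For $v\in\mathbb R^M$, let $h=\sum_iv_ih_i$. Then $\|h\|_\infty\le C|v|$. By (10), its squared norm in the posterior RKHS satisfies

$$\|h\|_{\rm prior}^2+\sigma^{-2}\sum_{s<t}h(x_s)^2\le C\Big(T^{2/3}+q\sum_{k\le j}d_k^2\Big)|v|^2\le Cqd_j^2|v|^2.$$

Meanwhile $\sum_iv_ih(x^{ij})\ge d_j|v|^2/2$. The posterior variance of a linear functional is its squared dual norm in that RKHS. So $\sum_iv_if(x^{ij})$ has posterior variance at least $c|v|^2/q$.

The rewards on the menu thus have equal posterior means, and their pairwise differences have variance at least $c/q$. By Sudakov's inequality [27], the conditional regret of this round is at least $c\sqrt{(\log M)/q}$.

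If all rounds are calm, the conditional regrets therefore sum to at least $c\min\{T^{2/3},\sqrt{TJM\log M}\}$. Finally, $TJM\log M\asymp\mathcal R_T^2\log T$. □

## 6 CONCLUSION

For the squared exponential prior on fine grids, with exact forecasts and no deadline, the optimal expected dynamic regret is $\Theta(\mathcal R_T)$ for exogenous prices when $d\ge2$. For reactive prices it is $\Theta(\mathcal R_T\sqrt{\log T})$ for all $d$. With a safe sub-cube and exogenous Lipschitz forecasts, a hard deadline can be met at the same power of $\log T$ as in the exogenous case.

Two gaps remain. For $d=1$, the exogenous bounds differ by $\sqrt{\log\log T}$. The deadline bound holds with high probability, and it exceeds our lower bound for Lipschitz prices, which is in expectation, by a power of $\log\log T$. The results are asymptotic, with unoptimized constants that depend on $d$. For a fixed small $\mathcal X$, bounds that depend on $|\mathcal X|$ can be better.

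## A PROOF OF LEMMA 4.2

*Proof.* Given the history, $\Gamma_t=\sup_x|\langle Z,u(x)\rangle|$, where $Z$ is standard normal and $u(x)=V_t^{-1/2}\Phi(x)/\sigma_t(x)$ is a unit vector.

Suppose $M$ of these vectors are $\varepsilon$-separated, with $\varepsilon\le1$. A random hyperplane through the origin separates a given pair with probability at least $\varepsilon/\pi$. So some $k=d+\lceil2\pi\varepsilon^{-1}\log M\rceil$ hyperplanes strictly separate all pairs.

The side of a hyperplane on which $u(x)$ lies is the sign of a polynomial of degree at most $N$ in $x$. By Warren's theorem [25], $k\ge d$ such polynomials have at most $(4eNk/d)^d$ strict sign patterns. Hence $\log M\le C\log(2N/\varepsilon)$. Dudley's entropy bound and Gaussian concentration [27] give

$$\mathbb E_t\Gamma_t\le\bar\Gamma:=C\sqrt{\log N},\qquad \Pr\nolimits_t\{\Gamma_t>\bar\Gamma+v\}\le e^{-v^2/2}.$$

Also $\|\theta-\hat\theta_t\|_{V_t}^2$ is chi-squared with $D$ degrees of freedom, so it exceeds $B^2$ with probability at most $T^{-3}$. This proves every claim except the time-uniform bound on $\Gamma_t$.

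For that, start a new epoch whenever $\det V_t$ exceeds twice its value at the start of the current epoch, as in [23]. There are at most $CD\log T$ epochs. For $t$ in the epoch starting at the stopping time $t'$, we have $\sigma_{t'}\le\sqrt2\sigma_t$ and $\mu_t-\mu_{t'}=\mathbb E_t[g-\mu_{t'}]$. Therefore

$$\Gamma_t\le\sqrt2\,(\Gamma_{t'}+\mathbb E_t\Gamma_{t'}).$$

The tail bound gives $\mathbb E_{t'}\exp((\Gamma_{t'}-\bar\Gamma)_+^2/4)\le2$. By Jensen's inequality and the maximal inequality, $\sup_{t\ge t'}\mathbb E_t\Gamma_{t'}\le\bar\Gamma+v$ except with probability $2e^{-v^2/4}$. Take $v^2=C\log\log T$ and a union bound over the epochs. □

## B PROOF OF LEMMA 4.3

*Proof.* Drop the index $t$, and let $c_*=\min_{\mathcal Q}\Phi_0/P$. Fix a coordinate $k$, and a number $a\in[0,1]$ that is not the $k$-th coordinate of any point of $\mathcal X$. The function $(x_k-a)\Phi_0(x)$ equals $g_u$ for a vector $u$ with $\ell\le|u|\le\sqrt{1+\ell^2}$.

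Let $W^+(\nu)$ be the maximum of $wg_{\theta+\nu u}$ over the points of $\mathcal A(\theta+\nu u)$ with $x_k>a$. Define $W^-(\nu)$ likewise for $x_k<a$. An empty maximum is $-\infty$, and at least one of the two is finite.

As $\nu$ increases, values rise and the admissible set grows on the side $x_k>a$. The opposite happens on the other side. Thus $W^+-W^-$ is nondecreasing, and strictly increasing where it is finite. Let $\nu_{k,a}\in[-\infty,\infty]$ be the point at which it changes sign.

Let $x$ attain $\varrho=\varrho(h)>0$, and choose $k$ with $|x_k-x_k^*|=\varrho$. Suppose $x_k>x_k^*$; the other case is symmetric. For $a\in(x_k^*,x_k^*+\varrho/2)$, we have $W^+(0)\le W^-(0)=F(x^*)$. For $\nu>2h/c_*$, we have

$$W^+(\nu)\ge F(x^*)-h\varrho+\nu c_*\varrho/2>F(x^*)\ge W^-(\nu).$$

So $|\nu_{k,a}|\le2h/c_*$ for almost all $a$ in an interval of length $\varrho/2$. Consequently,

$$\varrho(h)\le2\sum_{k=1}^d\int_0^11\{|\nu_{k,a}|\le2h/c_*\}\,da.$$

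For fixed $k$ and $a$, write $\theta=\theta^\perp+\zeta u/|u|$, with $\zeta$ standard normal and independent of $\theta^\perp$. Then $\nu_{k,a}(\theta)=\nu_{k,a}(\theta^\perp)-\zeta/|u|$. Given $\theta^\perp$, the indicator therefore confines $\zeta$ to an interval of length $Ch$.

Now $H(\theta)\le H(\theta^\perp)+C|\zeta|$, the fourth moment of $H(\theta^\perp)$ is bounded, and $(1+\zeta^4)e^{-\zeta^2/2}$ is bounded. This proves the first inequality.

If $r(s)\ge u$, then $\varrho(s/u)\ge u$, so the second follows from Markov's inequality. For the third, increasing the coefficient $\theta_0$ enlarges the admissible set and raises $F(x^*)$ at rate at least $c_*$. Hence, given the other coefficients, $|F(x^*)|\le s$ confines $\theta_0$ to an interval of length $2s/c_*$. □

## C PROOF OF LEMMA 4.4

**The regularity event.** Almost surely, the following hold for all sufficiently small $\kappa>0$.

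- **(G1)** $\|f\|_{C^2}\le1/\kappa$. For each $x\in\mathcal Q$ with $|f(x)-\tau|\le\kappa$, there is a ball $U$ of radius $\kappa$ inside the unit ball such that $x+su\in\mathcal Q$ and $f(x+su)\ge f(x)+\kappa s$ for all $u\in U$ and $0\le s\le\kappa$.
- **(G2)** For $T\ge1/\kappa$, the vectors $\Phi(x)$ with $x\in\mathcal Z=\{x\in\mathcal Q:|f(x)-\tau|\le T^{-1/7}\}$ lie within $1/T$ of a subspace of dimension at most $(\log T)^{d-1}/\kappa$.

To see this, we use Bulinskaya's lemma [27]: a $C^1$ random field from $\mathbb R^j$ to $\mathbb R^{j+1}$ with bounded marginal densities almost surely avoids a given point. Apply it on each face of $\mathcal Q$ to $f$ together with its gradient along that face. Every $x^0\in\mathcal Q$ with $f(x^0)=\tau$ then has a coordinate $k$ with $0<x_k^0<1$ and $\partial_kf(x^0)\ne0$.

Take the ascent direction $\pm e_k/2$ and tilt it slightly into the cube in the other coordinates. A small ball around this vector gives (G1) near $x^0$. Compactness of the level set gives (G1) in general.

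For (G2), note that $f$ is almost surely entire. Near $x^0$, the map $z=(f(x)-\tau,(x_j-x_j^0)_{j\ne k})$ is a holomorphic change of coordinates onto a neighborhood of a closed polydisc of some radius $2r$. The untruncated feature map is holomorphic with values in $\ell^2$. By Cauchy's estimates, its coefficient of $z^\alpha$ has norm at most $C(2r)^{-|\alpha|}$.

Keep the terms of degree below 8 in $z_1$ and of degree at most $C\log T$ in the other variables. Where $|z_1|\le T^{-1/7}$ and the other $|z_j|\le r$, the remainder is $O(T^{-8/7})$. Finitely many such neighborhoods cover $\mathcal Z$ for large $T$. Projecting onto the $D$ retained coordinates proves (G2).

Fix $\kappa$ so that (G1) and (G2) hold with probability at least $1-\delta/4$. This is the regularity event. In case (b), constants may depend on $\kappa$.

*Proof of (i), and of (ii) in case (a).* Posterior variances decrease with time. By (2), maximum-variance sampling therefore gives

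$$\sigma_{m+1}\le\rho\ \text{ on }\mathcal X_0,\qquad \sigma_{t_0}\le\rho\ \text{ on }\mathcal C_{m+1},\qquad \rho=C\sqrt{D\log T}\,T^{-1/4}.$$

By duality, it suffices to bound the derivatives of $g_u$ for $\|u\|_{V_t}\le1$. Such a function satisfies $|g_u|\le\sigma_t$, and equals $\Phi_0q$ for a polynomial $q$ of degree at most $N$.

We use Markov's inequality in the form of [26]: on a convex body $\mathcal K$ containing a ball of radius $r$,

$$\sup_{\mathcal K}|\nabla q|\le2N^2r^{-1}\sup_{\mathcal K}|q|.$$

In particular, on a cube of fixed size, the supremum of $|q|$ is at most twice its maximum over grid points of mesh at most $T^{-1/8}$.

In case (a), apply this to each fiber of $\mathcal X^+$. All derivatives of $g_u$ of order at most two are bounded by $CN^4\rho$, which proves (i) and (ii).

In case (b), we get $|q|\le C\rho$ on $\mathcal Q_0$. Chebyshev's growth bound, applied one coordinate at a time, gives $|q|\le C^N\rho$ on $\mathcal Q$. Since $C^N=T^{o(1)}$, Markov's inequality proves (i).

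*Proof of (ii) in case (b).* We first show that on $\mathcal E$, for $t>m$, $x\in\mathcal Q$ and $0\le\zeta\le T^{-1/6}$,

$$f(x)\ge\tau-\zeta\ \Longrightarrow\ \operatorname{dist}(x,\mathcal C_t)\le C\big(\zeta+\sqrt\beta\,\sigma_t(x)+T^{-1/2}\big). \tag{14}$$

Let $\eta=\zeta+2\sqrt\beta\sigma_t(x)+C_1T^{-1/2}$ for a large constant $C_1$. By (i), $\eta=o(1)$. By (G1), some point of $\mathcal Q$ within $2\eta/\kappa$ of $x$ has value at least $\tau-\zeta+2\eta$; if $f(x)>\tau+\kappa$, take $x$ itself.

Let $y$ be the grid point nearest to it. By (i), $\sigma_t(y)\le\sigma_t(x)+CT^{-1/5}\eta$. If $y\notin\mathcal X_0$, then

$$\mu_t(y)-\sqrt\beta\sigma_t(y)\ge f(y)-T^{-2}-2\sqrt\beta\sigma_t(y)\ge\tau+\eta-o(\eta)\ge\tau+T^{-2},$$

where $C_1$ absorbs the rounding error. In either case $y\in\mathcal C_t$, which proves (14).

Let $\Omega=\mathcal Q_0\cup\{x\in\mathcal Q:f(x)\ge\tau-2T^{-2}\}$, which contains $\mathcal A(\theta)$. By (14) and (i), each point of $\Omega$ is within $C\sqrt\beta T^{-1/5}$ of $\mathcal C_{m+1}$. Using (i) again,

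$$\sigma_{t_0}\le\rho+C\sqrt\beta\,T^{-2/5}\le2\rho\quad\text{on }\Omega.$$

Each $x\in\Omega$ lies in a convex body inside $\Omega$ that contains a ball of radius $c$. This body is $\mathcal Q_0$, or the cone from (G1), or a small cube if $f(x)>\tau+\kappa$. Markov's inequality on this body proves (ii). □

## D PROOF OF LEMMA 4.5

*Proof.* Work on $\mathcal E$, and suppose $a_t>0$. Then $\tilde x_t$ lies in $\mathcal A(\tilde\theta_t)$ but not in $\mathcal C_t$. Since $\theta,\tilde\theta_t\in\mathcal B_t$,

$$|f(\tilde x_t)-\tau|\le2\sqrt\beta\,\sigma_t(\tilde x_t)+2T^{-2}.$$

By (14), $a_t\le C(\sqrt\beta\sigma_t(\tilde x_t)+T^{-1/2})$. Lemma 4.4(i) now shows that $x_t\in\mathcal Z$ and that $\sigma_t(\tilde x_t)\le\sigma_t(x_t)+CT^{-1/5}a_t$. Absorbing the last term gives

$$a_t\le C\big(\sqrt\beta\,\sigma_t(x_t)+T^{-1/2}\big).$$

Discarding the observations outside $\mathcal Z$ only increases posterior variances. Hence

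$$\sum_{t:\,x_t\in\mathcal Z}\sigma_t^2(x_t)\le C\log\det\Big(I+\sigma^{-2}\sum_{t:\,x_t\in\mathcal Z}\Phi(x_t)\Phi(x_t)^\top\Big)\le C(\log T)^d.$$

For the last step, split along the subspace in (G2) and its orthogonal complement. The determinant is at most the product of the determinants of the two diagonal blocks. The first block contributes $C(\log T)^{d-1}\log T$ to the logarithm, and the second contributes at most $1/(\sigma^2T)$.

By Cauchy–Schwarz, on $\mathcal E$ we have $\sum_ta_t\le W$, where $W=C\sqrt{\beta T(\log T)^d}$.

Finally, let $I_t=1\{\sum_{t_0\le i<t}a_i\le W\}$. This indicator is known before round $t$ and equals one on $\mathcal E$. Since $a_t\le1$, we always have $\sum_tI_ta_t\le W+1$. By (3),

$$\mathbb E\Big[1_{\mathcal E}\sum_ta_t'\Big]\le\mathbb E\sum_tI_t\,\mathbb E_t[a_t'1\{\theta\in\mathcal B_t\}]\le\mathbb E\sum_tI_ta_t\le W+1.$$

Since $\beta=C\log\log T$, the lemma follows. □
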